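# $L^\infty$-STABILITY WITHOUT SECOND-ORDER SUFFICIENT CONDITIONS FOR A CLASS OF ANALYTIC OPTIMAL CONTROL PROBLEMS WITH INDEPENDENT MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parametric optimal control problems with a free right endpoint, control-affine dynamics, a cost that is strongly convex in the control, and mixed pointwise constraints that are convex in the control. We prove that if the unperturbed data are real analytic and the control gradients of the active constraints are linearly independent, then every strict local solution is Hölder stable in $L^\infty$ under bounded measurable perturbations. No second-order sufficient condition, strict complementarity or transversality of junctions is assumed. On compact sets where independence holds, we also obtain Hölder subregularity of the optimality system and a Łojasiewicz gradient inequality. Independence cannot be replaced by Robinson's constraint qualification: there are polynomial problems with a unique solution whose modulus of stability is worse than any prescribed one.

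**Keywords.** Hölder stability; Łojasiewicz inequality; Metric subregularity; Mixed pointwise constraint; Subanalytic set.

## 1. Introduction

We consider a family of optimal control problems indexed by a parameter $w\in L^\infty([0,1],\mathbb R^k)$. Problem $(P(w))$ asks for a pair $z=(x,u)\in W^{1,\infty}([0,1],\mathbb R^n)\times L^\infty([0,1],\mathbb R^m)$ such that

$$I(z,w)=\int_0^1\varphi(t,x(t),u(t),w(t))\,dt\to\min \tag{1.1}$$

subject to

$$\dot x=f(t,x,u,w):=f_1(t,x,w)+f_2(t,x,w)u,\qquad x(0)=x_0, \tag{1.2}$$

$$G(t,x(t),u(t),w(t))\le 0\quad\text{a.e. }t\in[0,1], \tag{1.3}$$

where $G$ takes values in $\mathbb R^q$. We write $\Phi(w)$ for the feasible set and $S(w)$ for the set of optimal solutions. The question is how far solutions can move, in the maximum norm, when $w$ moves away from a reference parameter $\bar w$.

Kien, Qin and Wen [9] treated the case

$$\varphi=\varphi_1(t,x,w)+\varphi_2(t,x,w)u+\varphi_3(w)|u|^2,\quad f_2=f_2(t,w),\quad G=\big(g(t,x,w)+\varepsilon u,\ u\big), \tag{1.4}$$

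which arises when the state constraint $g\le0$ is regularized. They obtained an $L^\infty$ estimate with exponent $1/2$. Besides sign conditions on the data, their theorem has two main hypotheses. The second variation must be positive on the critical cone. Each $g_i$ must also stay away from zero along the solution, so that the two bounds on $u_i$ are never active together.

Hypotheses of the first kind run through the quantitative stability theory of constrained control problems; see [1, 5, 12, 16] and the survey [8]. They also underlie error estimates for discretizations [5] and convergence theorems for gradient projection [7]. They refer to a solution that is usually unknown, and they exclude degenerate and non-isolated solutions.

In finite dimensions, Łojasiewicz inequalities replace such hypotheses when the data are polynomial or analytic [3, 10, 11]. Simon's method [15] extends the gradient inequality to analytic functionals, and Scagliotti [14] applied it to control problems without pointwise constraints. With inequality constraints, the optimality system is no longer analytic. Arbitrarily small perturbations can create new boundary arcs near a tangential junction, or along an arc where a constraint and its multiplier both vanish.

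We show that a second-order sufficient condition is nevertheless unnecessary. Suppose that the unperturbed data are analytic, that $\varphi$ is strongly convex and $G$ is convex in $u$, and that the active constraints have independent control gradients on the compact set under consideration. Then stationary points, optimal solutions and strict local solutions in that set are upper Hölder stable in $L^\infty$ (Theorem 2.1). The optimality system is Hölder subregular (Theorem 2.2), and the cost satisfies a Łojasiewicz gradient inequality (Theorem 2.3). The perturbations need only be measurable in time.

If independence is dropped, no modulus of stability survives, even for polynomial problems of the form (1.4) in a fixed dimension (Theorem 2.4). Thus, for analytic data, the second main hypothesis of [9] gives a Hölder estimate without the first, but the two cannot both be omitted.

The proof reduces the problem to a subanalytic shooting map. Subanalytic sets have long been used in control theory, for instance by Brunovský [4] for linear-quadratic synthesis with control constraints and by Trélat [18] for value functions. The reduction needs a uniform bound on the number of switchings. Bounds of this kind are due to Brunovský [4] and Sussmann [17], and we give a direct proof of the version that we use. Our exponents are not explicit. Endpoint constraints and pure state constraints are not treated.

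Section 2 states the hypotheses and the results, and Section 3 collects the tools. The positive results are proved in Section 4, and the counterexample is constructed in Section 5.

## 2. Assumptions and statement of main results

We denote the maximum norm by $\|\cdot\|_0$ and the $L^s$ norm by $\|\cdot\|_s$. For $z=(x,u)$ we put
$$\|z\|=\|x\|_0+\|\dot x\|_\infty+\|u\|_\infty .$$
Local solutions are understood with respect to this norm. Given $\bar z=(\bar x,\bar u)\in\Phi(\bar w)$ and $R>0$, let
$$\Phi_R(w)=\{(x,u)\in\Phi(w):\ \|x-\bar x\|_0\le R,\ \|u-\bar u\|_\infty\le R\},$$
and let $S_R(w)$ be the set of minimizers of $I(\cdot,w)$ on $\Phi_R(w)$. Put
$$H(t,x,u,p,\lambda,w)=\varphi+p\cdot f+\lambda\cdot G .$$
A bar on $\varphi,f,G$ or $H$ means that $w=\bar w(t)$ has been substituted. We use the following hypotheses.

$(H1)$ The functions $\varphi,f,G$ are measurable in $t$ and of class $C^1$ in $(x,u)$. On bounded sets, they and their first derivatives in $(x,u)$ are bounded and Lipschitz in $(x,u,w)$, uniformly in $t$. The functions $\varphi$ and $G_i$ are convex in $u$.

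$(H2)$ The functions $\bar\varphi,\bar f,\bar G$ extend to real analytic functions on a neighborhood of $[0,1]\times\mathbb R^n\times\mathbb R^m$.

$(H3)$ The matrix $\bar\varphi_{uu}$ is positive definite on $[0,1]\times\mathbb R^n\times\mathbb R^m$.

$(H4)$ The set $\mathcal K\subset[0,1]\times\mathbb R^n\times\mathbb R^m$ is compact. At each point of $\mathcal K$ where $\bar G\le0$, the vectors $\nabla_u\bar G_i$ with $\bar G_i=0$ are linearly independent.

We say that $(x,u)$ *lies in* $\mathcal K$ if $(t,x(t),u(t))\in\mathcal K$ a.e. If $(H4)$ holds for $\mathcal K$, then it holds for a small closed neighborhood of $\mathcal K$. In the case (1.4), $(H3)$ says that $\varphi_3(\bar w(t))>0$, and $(H4)$ only excludes feasible points with $u_i=g_i=0$. The condition on $g$ in [9] therefore gives $(H4)$ for a tube around the reference solution.

**Definition 2.1.** A pair $z\in\Phi(w)$ is an *extremal* of $(P(w))$ if there are multipliers $(p,\lambda)\in W^{1,\infty}\times L^\infty$ such that, a.e. along $(z,p,\lambda,w)$,

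$$-\dot p=H_x,\qquad p(1)=0, \tag{2.1}$$
$$H_u=0, \tag{2.2}$$
$$\min(\lambda,-G)=0\quad\text{componentwise}. \tag{2.3}$$

**Definition 2.2.** Let $x,p$ be absolutely continuous and let $u,\lambda$ be measurable. The *pointwise residual* and the *total residual* of $(x,u,p,\lambda)$ in the unperturbed optimality system are
$$\rho(t)=|\dot x-\bar f|+|\dot p+\bar H_x|+|\bar H_u|+|\min(\lambda,-\bar G)|,\qquad r=|x(0)-x_0|+|p(1)|+\|\rho\|_1 .$$

Our main result is the following.

**Theorem 2.1.** *Suppose that $(H1)$–$(H4)$ hold. Then there are $\alpha\in(0,1]$ and $l,\delta_0>0$ with the following properties, where $\delta=\|w-\bar w\|_\infty$.*

*(i) If $\delta<\delta_0$ and $z_w$ is an extremal or a local solution of $(P(w))$ lying in $\mathcal K$, then $(P(\bar w))$ has an extremal $\hat z$ with*
$$\|z_w-\hat z\|\le l\,\|w-\bar w\|_\infty^{\alpha}. \tag{2.4}$$

*(ii) If, in addition, $z_w\in S(w)$ and some element of $S(\bar w)$ lies in $\mathcal K$, then $\hat z$ can be chosen in $S(\bar w)$.*

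*(iii) Let $\bar z$ be a strict local solution of $(P(\bar w))$ lying in $\mathcal K$, and let $R>0$ be small. Then, for all sufficiently small $\delta$, the set $S_R(w)$ is nonempty and consists of local solutions of $(P(w))$. Every $z_w\in S_R(w)$ satisfies (2.4) with $\hat z=\bar z$.*

It rests on the next two theorems.

**Theorem 2.2.** *Suppose that $(H1)$–$(H4)$ hold, and let $M>0$. There are $\alpha\in(0,1]$ and $C,r_0>0$ with the following property. If $(x,u)$ lies in $\mathcal K$, $|p|\le M$, $|\lambda|\le M(1+\rho)$ a.e., and $r\le r_0$, then $(P(\bar w))$ has an extremal $(\hat x,\hat u)$, with $\hat u$ continuous and with multipliers $(\hat p,\hat\lambda)$, such that*
$$\|x-\hat x\|_0+\|p-\hat p\|_0\le Cr^\alpha,\qquad |u(t)-\hat u(t)|+|\lambda(t)-\hat\lambda(t)|\le C\big(r^\alpha+\rho(t)\big)\ \text{ a.e.}$$

**Theorem 2.3.** *Suppose that $(H1)$–$(H4)$ hold. There are a nonempty finite set $\mathcal C\subset\mathbb R$ and numbers $\theta\in[1/2,1)$, $C>0$ such that*
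$$\operatorname{dist}\big(I(z,\bar w),\mathcal C\big)^{\theta}\le C\,\|\bar H_u(\cdot,x,u,p,\lambda)\|_2 \tag{2.5}$$
*whenever $z=(x,u)\in\Phi(\bar w)$ lies in $\mathcal K$ and $(p,\lambda)\in W^{1,2}\times L^2$ satisfies (2.1) and (2.3) for $w=\bar w$. In particular, the cost takes only finitely many values on the extremals lying in $\mathcal K$.*

The exponent $\alpha$ can be arbitrarily small. For $\dot x=u$, $x(0)=0$, $\varphi=u^2-2xu+2Nx^{2N-1}u-wu$ and a constant $w>0$, the solution is $u=(w/2N)^{1/(2N-1)}$. Replacing $2Nx^{2N-1}$ by the derivative of $e^{-1/x^2}$ shows that $C^\infty$ data are not enough.

Problems of the form (1.4) always satisfy Robinson's constraint qualification in $L^\infty$ (see the proof of Lemma 3.3). The next theorem shows that this cannot take the place of $(H4)$.

**Theorem 2.4.** *There are problems of the form (1.4), with $n=9$, $m=7$, $k=1$, $\varepsilon=1$, $\varphi_3=1$ and $\bar w=0$, whose data are polynomials with integer coefficients apart from one coefficient $\kappa\in(0,1)$, and which have the following properties.*

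*(i) If $\kappa$ is irrational, then $S(0)$ is a single pair $\bar z$. For each $R>0$ and small $w$, the set $S_R(w)$ is nonempty and consists of local solutions, which converge to $\bar z$ as $w\to0$. However, for small constants $w>0$,*
$$\|x_w-\bar x\|_0\ge\frac1{2\ln(1/w)}\qquad\text{for all }(x_w,u_w)\in S_R(w).$$

*(ii) Let $\omega$ be any positive function with $\omega(w)\to0$ as $w\downarrow0$. Then there are an irrational $\kappa$ and constants $w_j\downarrow0$ such that, for each $R>0$,*
$$\inf_{(x,u)\in S_R(w_j)}\frac{\|x-\bar x\|_0}{\omega(w_j)}\to\infty .$$

We record three consequences of Theorems 2.1–2.3. In each of them, $(H1)$–$(H4)$ are assumed.

**Corollary 2.1.** *A pair $\bar z\in\Phi(\bar w)$ lying in $\mathcal K$ is a strict local solution if and only if there are $R,c,N>0$ such that*
$$I(z,\bar w)\ge I(\bar z,\bar w)+c\|u-\bar u\|_1^{N}\qquad\text{for all }z\in\Phi_R(\bar w).$$

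**Corollary 2.2.** *Let $h=1/N$ and $t_j=jh$. Consider the Euler problem of minimizing $h\sum_{j<N}\bar\varphi(t_j,x_j,u_j)$ subject to $x_{j+1}=x_j+h\bar f(t_j,x_j,u_j)$ and $\bar G(t_j,x_j,u_j)\le0$. There are $C,\alpha>0$ such that, for small $h$, each Karush–Kuhn–Tucker point with all $(t_j,x_j,u_j)\in\mathcal K$ satisfies*
$$\max_{j<N}\big(|x_j-\hat x(t_j)|+|u_j-\hat u(t_j)|\big)\le Ch^\alpha$$
*for some extremal $(\hat x,\hat u)$ of $(P(\bar w))$.*

**Corollary 2.3.** *Let $\bar G$ depend only on $u$, and let $U=\{\bar G\le0\}$ be nonempty and compact. Suppose that each $U$-valued control $u$ generates a pair lying in $\mathcal K$, and denote its cost by $J(u)$. For every sufficiently small $\tau>0$ and every $U$-valued $u_0$, the gradient projection iterates*
$$u_{j+1}(t)=P_U\big(u_j(t)-\tau\nabla J(u_j)(t)\big)$$
*converge in $L^\infty$ to the control of an extremal of $(P(\bar w))$.*

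## 3. Some auxiliary results

We first bound the number of switchings (compare [4, 17]).

**Lemma 3.1.** *Let $X_1,\dots,X_N$ be analytic vector fields near $y_*\in\mathbb R^d$. There are a neighborhood $V$ of $y_*$ and numbers $\tau,K>0$ with the following property. Let $J$ be a compact interval of length at most $\tau$, and let $y:J\to V$ be a $C^1$ curve with*
$$\dot y(t)\in\{X_1(y(t)),\dots,X_N(y(t))\}\qquad\text{for all }t\in J.$$
*Then $J$ is a union of at most $K$ intervals, on each of which $y$ is an integral curve of a single $X_i$.*

*Proof.* We use induction on $N$, the case $N=1$ being trivial. Take $V$, $\tau\le1$ and $K'$ that serve for all proper subfamilies.

*An expansion.* Put $F_0=(X_2-X_1,\dots,X_N-X_1)$ and $F_{k+1}=DF_k\,X_1$. On $(\mathbb R^d)^{N-1}$ we use the maximum of the Euclidean norms of the blocks. The ring of analytic germs at $y_*$ is Noetherian. Hence, for some $\nu\ge1$, the components of $F_\nu$ belong to the ideal generated by the components of $F_0,\dots,F_{\nu-1}$.

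Let $b_k(t)=F_k(y(t))$. Since $|\dot y-X_1(y)|\le|b_0|$, after shrinking $V$ we have
$$|\dot b_k-b_{k+1}|\le C|b_0|\quad(k<\nu-1),\qquad |\dot b_{\nu-1}|\le C\sum_{k<\nu}|b_k| ,$$
with $C$ independent of the curve.

Let $a,a+s\in J$. The vector $B(\sigma)=(s^kb_k(a+\sigma s))_{k<\nu}$ satisfies $|B'-\mathcal NB|\le C|s||B|$ on $[0,1]$, where $\mathcal N$ is the shift $(B_0,\dots,B_{\nu-1})\mapsto(B_1,\dots,B_{\nu-1},0)$. Gronwall's inequality gives $|B(1)-e^{\mathcal N}B(0)|\le C|s||B(0)|$. With $c_k=b_k(a)/k!$, it follows that
$$\Big|b_0(a+s)-\sum_{k<\nu}c_ks^k\Big|\le C_1|s|\max_{k<\nu}|c_k||s|^k. \tag{3.1}$$
Shrink $\tau$ so that $C_1\tau\le1/(8N)$. If all $c_k$ vanish for some $a$, then $b_0\equiv0$ and $y$ is an integral curve of $X_1$. From now on we exclude this case.

*Split intervals.* Call an open interval $J'\subset J$ *split* if $\{1,\dots,N\}$ has a partition into two nonempty classes such that $X_i(y(t))\ne X_j(y(t))$ on $J'$ whenever $i$ and $j$ are in different classes. On such an interval, the times at which $\dot y$ is given by the first class and those at which it is given by the second form two disjoint relatively closed sets covering $J'$. One of them is empty. So the induction hypothesis applies on the closure of $J'$.

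Fix $a\in J$ and put $\Lambda=8N\nu$. Call a point $a+s\neq a$ *ambiguous* if there are $k<k'$ with $c_k,c_{k'}\ne0$ and
$$\Lambda^{-1}\le\frac{|c_{k'}||s|^{k'}}{|c_k||s|^k}\le\Lambda .$$
On each side of $a$, the ambiguous points lie in at most $\nu(\nu-1)/2$ closed intervals. On each of these, $|s|$ varies by a factor of at most $\Lambda^2$.

We claim that an open interval $J'\subset J$ containing neither $a$ nor an ambiguous point is split. On $J'$ a single index $k$ attains the maximum in (3.1), and
$$|s^{-k}b_0(a+s)-c_k|\le\Big(\frac\nu\Lambda+C_1\tau\Big)|c_k|\le\frac{|c_k|}{4N}. \tag{3.2}$$
Write $c_k=(v_2,\dots,v_N)$ and $v_1=0$. The points $v_i$ have diameter at least $|c_k|$. They can therefore be divided into two nonempty classes at mutual distance at least $|c_k|/N$. By (3.2), the vector $s^{-k}(X_i-X_j)(y(a+s))$ differs from $v_i-v_j$ by at most $|c_k|/(2N)$. This proves the claim.

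*Counting.* Let $t_0$ be the left endpoint of $J$. Until the right endpoint is reached, put
$$t_{j+1}=\sup\{t\in J:\ t>t_j,\ (t_j,t)\text{ is split}\}.$$
The claim with $a=t_j$ shows that this set is nonempty. Since there are finitely many partitions, $(t_j,t_{j+1})$ is split. On the other hand, no open interval whose endpoints are distinct points of $T=\{t_0,t_2,t_4,\dots\}$ is split. It remains to bound the size of $T$.

Put $D=4\Lambda^2$ and $L=2\nu^2$, and suppose that $T$ has a subset $T_0$ with $2D^L$ points. Divide the convex hull of $T_i$ into $D$ equal parts, and let $T_{i+1}$ consist of the points of $T_i$ in a most populated part. Then $T_L$ has at least two points. Choose $a\in T_L$, and choose $e_i\in T_i$ with $|e_i-a|\ge\frac12\operatorname{diam}T_i$ for $0\le i\le L$. Then
$$|e_i-a|\ge2\Lambda^2|e_{i+1}-a|>0\qquad(0\le i<L).$$

At least $\nu^2+1$ of the points $e_i$ lie on the same side of $a$. They bound $\nu^2$ consecutive open intervals. None of these is split, so each contains an ambiguous point. But each of the at most $\nu(\nu-1)/2$ intervals described above meets at most two of them. This gives $\nu^2\le\nu(\nu-1)$, a contradiction. Hence $K=4D^LK'$ has the required property. □

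A set or map is called *definable* if it is given by a first-order formula built from polynomials and from restrictions of analytic functions to compact cubes. The definable sets are the globally subanalytic sets. We use the following facts (see [6]).

$(D1)$ A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection.

$(D2)$ A definable function on $(0,s_0)$ is $C^1$ and monotone on a smaller interval $(0,s_1)$. Either it vanishes near $0$, or it is asymptotic to $bs^\theta$ as $s\downarrow0$, with $b\neq0$ and $\theta\in\mathbb Q$.

$(D3)$ (Łojasiewicz inequality.) Let $e\ge0$ be continuous and definable on a compact set $A$, with nonempty zero set $Z$. Then $\operatorname{dist}(a,Z)\le Ce(a)^\alpha$ on $A$, for some $C>0$ and $\alpha\in(0,1]$.

We call a continuous map $X$ on a set $Q\subset\mathbb R^d$ *piecewise analytic* if each point of $Q$ has an open neighborhood $V$ in $\mathbb R^d$, carrying analytic maps $X_1,\dots,X_N$, such that $X(y)\in\{X_1(y),\dots,X_N(y)\}$ for $y\in V\cap Q$.

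**Proposition 3.1.** *Let $Q\subset\mathbb R^d$ be compact, and let $X:Q\to\mathbb R^d$ be definable and piecewise analytic. Then the set of pairs $(y(0),y(1))$, where $y:[0,1]\to Q$ solves $\dot y=X(y)$, is definable.*

*Proof.* Around each point of $Q$ choose a closed cube $W$ inside the neighborhood given by Lemma 3.1. Cover $Q$ by finitely many of the concentric cubes of half the size. Choose $\tau>0$ so small that, for each of the corresponding cubes $W$, Lemma 3.1 applies and the flows $e^{sX_i}$ of its fields are analytic near $[0,\tau]\times W$. Since $X$ is bounded, we may also assume that every piece of a solution of duration $\tau$ stays in one of these cubes.

Call a curve $s\mapsto e^{sX_i}(y)$, $0\le s\le\sigma$, with $y\in W$ and $\sigma\le\tau$, an *arc* if it lies in $Q$ and $X=X_i$ along it. The triples (initial point, duration, final point) of arcs form a definable set.

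Solutions are $C^1$. By Lemma 3.1, each solution on $[0,1]$ is a concatenation of at most $K_1$ arcs, with $K_1$ independent of the solution. Conversely, any concatenation of arcs is a solution. The set in question is therefore described by a first-order formula. □

In the rest of this section, $(H1)$–$(H3)$ are assumed. Write $y=(t,x,p)$ and
$$\sigma(y,u,\lambda)=|\bar H_u|+|\min(\lambda,-\bar G)|.$$
Let $\mathcal O$ be the set of $y\in[0,1]\times\mathbb R^{2n}$ for which $\sigma(y,\cdot,\cdot)$ has a zero $(u,\lambda)$ such that the active gradients $\nabla_u\bar G_i(t,x,u)$ are linearly independent. This is then the only zero, because $u$ solves a strictly convex program and $\lambda$ is determined by $u$. We denote it by $\mathbf k(y)=(\mathbf u(y),\boldsymbol\lambda(y))$.

**Lemma 3.2.** *The set $\mathcal O$ is open in $[0,1]\times\mathbb R^{2n}$, and $\mathbf k$ is locally Lipschitz and piecewise analytic. For each $y_*\in\mathcal O$ there is $C$ such that*
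$$|(u,\lambda)-\mathbf k(y)|\le C\sigma(y,u,\lambda) \tag{3.3}$$
*for all $y\in\mathcal O$ near $y_*$ and all $(u,\lambda)$ near $\mathbf k(y_*)$.*

*Proof.* At $(y_*,\mathbf k(y_*))$, the matrix $\bar H_{uu}$ is positive definite and the active gradients are independent. By Robinson's theorem [13, Theorems 2.1 and 4.1], the system
$$\bar H_u=\eta,\qquad\min(\lambda,-\bar G-\xi)=0$$
has a locally unique solution $(u,\lambda)$, which is Lipschitz in $(y,\eta,\xi)$ near $(y_*,0,0)$. Independence persists nearby. Hence $\mathcal O$ is open and $\mathbf k$ is locally Lipschitz.

Given $(y,u,\lambda)$, put $\xi=\min(\lambda,-\bar G)$. Then $(u,\lambda-\xi)$ solves this system with $|\eta|+|\xi|\le C\sigma$, which gives (3.3).

Finally, let $\mathcal I$ be a set of indices that are active at the reference point, containing all those whose multiplier is positive there. The analytic system
$$\bar H_u=0,\qquad\bar G_i=0\ \ (i\in\mathcal I),\qquad\lambda_i=0\ \ (i\notin\mathcal I)$$
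has an invertible Jacobian in $(u,\lambda)$. It therefore has a locally unique analytic solution $\mathbf k_{\mathcal I}(y)$. For $y$ near $y_*$, the point $\mathbf k(y)$ solves one of these finitely many systems. □

We call $(x,u)\in\Phi(w)$ *qualified* if there are $\tilde u\in L^\infty$ and $\gamma>0$ with
$$G_i(t,x(t),\tilde u(t),w(t))\le-\gamma\quad\text{a.e., for all }i. \tag{3.4}$$
In the case (1.4), every feasible pair is qualified. The next two lemmas use standard arguments, which we include because uniform constants are needed.

**Lemma 3.3.** *(a) Under $(H4)$, for $w$ near $\bar w$, all pairs in $\Phi(w)$ lying in $\mathcal K$ are qualified, with a common $\gamma$ and a common bound on $\tilde u$.*

*(b) A qualified local solution of $(P(w))$ is an extremal.*

*(c) Let $z$ be qualified, let $(p,\lambda)$ satisfy (2.1) and (2.3), and let $\eta=H_u$ satisfy $\|\eta\|_1\le1$. Then $|p|\le M$ and $|\lambda|\le M(1+|\eta|)$ a.e. Here $M$ depends only on $\gamma$ and on bounds for $x,u,\tilde u,w$.*

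*(d) If $\bar z\in\Phi(\bar w)$ is qualified, then $\operatorname{dist}(\bar z,\Phi(w))\le C\|w-\bar w\|_\infty$ for $w$ near $\bar w$.*

*Parts (b)–(d) use only $(H1)$.*

*Proof.* (a) At each point of the compact set $\mathcal K_0=\mathcal K\cap\{\bar G\le0\}$, independence provides $\tilde u$ with $\bar G(t,x,\tilde u)<0$. Finitely many such vectors serve, with a common margin, on a neighborhood of $\mathcal K_0$. Points of $\mathcal K$ that are feasible for $w$ near $\bar w$ belong to this neighborhood.

(b) Regard the cost $J$ and the constraint $\Gamma$ as $C^1$ functions of $u\in L^\infty$. Put $d=\tilde u-u$. By convexity, $\nabla_uG_i\cdot d\le-\gamma/2$ on $T_i=\{t:G_i\ge-\gamma/2\}$.

For $0\le b\in L^\infty$, let $\beta$ solve $\beta(t)=b(t)+N\int_0^t\beta$. The state variation produced by $\beta d$ is bounded by $C\int_0^t\beta$. Hence, for a fixed large $N$,
$$\Gamma_i'(u)(\beta d)\le-\gamma b/2\quad\text{on }T_i. \tag{3.5}$$
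With $b=1$, this gives Robinson's constraint qualification in $L^\infty$. By [19], there are nonnegative $\lambda_i\in(L^\infty)^*$ with
$$J'(u)+\sum_i\lambda_i\Gamma_i'(u)=0,\qquad\langle\lambda_i,\Gamma_i(u)\rangle=0.$$
In particular, $\lambda_i$ vanishes outside $T_i$. By (3.5),
$$\frac\gamma2\sum_i\langle\lambda_i,b\rangle\le J'(u)(\beta d)\le C\|b\|_1 .$$
So each $\lambda_i$ is an $L^\infty$ function. Defining $p$ by (2.1), we obtain (2.2) and (2.3).

(c) Convexity and (2.3) give
$$\gamma\sum_i\lambda_i\le-\lambda\cdot G_u(\tilde u-u)=(\varphi_u+f_2^Tp-\eta)\cdot(\tilde u-u)\le C(1+|p|+|\eta|). \tag{3.6}$$
Insert this into (2.1) and apply Gronwall's inequality.

(d) Let $\delta=\|w-\bar w\|_\infty$, $\beta(t)=N\delta e^{Nt}$ and $u=\bar u+\beta(\tilde u-\bar u)$. For small $\delta$, the state generated by $(u,w)$ satisfies $|x(t)-\bar x(t)|\le C\delta e^{Nt}$, with $C$ independent of $N$. By convexity, $G_i(t,x,u,w)\le-\gamma\beta+C\delta e^{Nt}$. This is nonpositive for a fixed large $N$. □

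**Lemma 3.4.** *Let $\bar z$ be qualified, and suppose that $S_R(\bar w)=\{\bar z\}$. Then $S_R(w)\ne\emptyset$ for $w$ near $\bar w$, and $\sup_{z\in S_R(w)}\|z-\bar z\|\to0$ as $w\to\bar w$. In particular, $S_R(w)$ consists of local solutions for $w$ near $\bar w$.*

*Proof.* By Lemma 3.3(d), $\Phi_R(w)$ is nonempty. Any sequence in it has a subsequence whose states converge uniformly and whose controls converge weakly$^*$. Since $f$ is affine and $\varphi,G$ are convex in $u$, the limit is feasible and the cost is lower semicontinuous. Hence $S_R(w)\neq\emptyset$.

Let $w_j\to\bar w$ and $z_j\in S_R(w_j)$. By the same argument and Lemma 3.3(d), every such limit of $(z_j)$ belongs to $S_R(\bar w)$. Thus $x_j\to\bar x$ uniformly and $u_j\to\bar u$ weakly$^*$.

For large $j$, the pair $z_j$ is therefore a local solution of $(P(w_j))$ with the additional constraint $|u-\bar u(t)|^2\le R^2$. By convexity, we may take $\|\tilde u-\bar u\|_\infty\le R/2$ in (3.4). Then the pairs $z_j$ are uniformly qualified for the enlarged constraint system. By Lemma 3.3(b) and (c), they have adjoint functions $p_j$ that are bounded in $W^{1,\infty}$. Along a subsequence, $p_j\to p_0$ uniformly.

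For a.e. $t$, the point $u_j(t)$ minimizes $(\varphi+p_j\cdot f)(t,x_j,\cdot,w_j)$ subject to $G(t,x_j,\cdot,w_j)\le0$ and $|\cdot-\bar u(t)|\le R$. Let $u_0(t)$ solve the same program with $(\bar x,p_0,\bar w)$ in place of $(x_j,p_j,w_j)$. On the ball, the data of the two programs differ by at most $\epsilon_j\to0$, uniformly in $t$.

Moving either minimizer a distance $O(\epsilon_j)$ toward $\tilde u(t)$ makes it feasible for the other program. By $(H3)$, the limit objective is uniformly strongly convex on the ball. Hence $|u_j(t)-u_0(t)|\le C\epsilon_j^{1/2}$. It follows that $u_0=\bar u$ and that $z_j\to\bar z$ along the subsequence. Since the original sequence was arbitrary, the lemma follows. □

## 4. The proofs of Theorems 2.1–2.3

Replace $\mathcal K$ by a closed neighborhood on which $(H4)$ still holds. In the proofs of Theorem 2.1(iii) and Corollary 2.2, the given pair or nodes belong to the original set. Fix $M$ at least as large as the bound given by Lemma 3.3(a) and (c). The constants below depend only on the problem, $\mathcal K$ and $M$.

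• **Step 1.** *The shooting family.*

Let $\mathcal B$ be the compact set of all $(y,u,\lambda)$ with $(t,x,u)\in\mathcal K$, $|p|\le M$ and $|\lambda|\le2M$. Let $Y$ be the projection of $\mathcal B\cap\{\sigma=0\}$ to the variable $y$. It is a compact subset of $\mathcal O$.

Choose $\epsilon_0>0$ and a finite union $Q\subset\mathcal O$ of closed boxes that contains the $3\epsilon_0$-neighborhood of $Y$ in $[0,1]\times\mathbb R^{2n}$. By Lemma 3.2, $\mathbf k$ is Lipschitz and piecewise analytic on $Q$. It is also definable, since its graph is bounded and is given by $\sigma=0$. The vector field
$$X(y)=\big(1,\ \bar f(t,x,\mathbf u(y)),\ -\bar H_x(t,x,\mathbf u(y),p,\boldsymbol\lambda(y))\big)$$
has the same three properties.

Let $A$ be the set of $a\in\mathbb R^n$ for which the problem $\dot y=X(y)$, $y(0)=(0,x_0,a)$ has a solution $y^a=(t,x^a,p^a):[0,1]\to Q$. For $a\in A$, put
$$(u^a,\lambda^a)=\mathbf k(y^a),\qquad z^a=(x^a,u^a),\qquad e(a)=|p^a(1)|,\qquad V(a)=I(z^a,\bar w).$$
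By Gronwall's inequality, $A$ is compact and
$$\|y^a-y^b\|_0+\|\mathbf k(y^a)-\mathbf k(y^b)\|_0\le C|a-b|\qquad(a,b\in A). \tag{4.1}$$

Apply Proposition 3.1 to $X$, with the running cost added as one more bounded coordinate. It shows that $A$, $e$ and $V$ are definable. Each $z^a$ belongs to $\Phi(\bar w)$. It is an extremal whenever $a\in Z:=\{a\in A:e(a)=0\}$.

• **Step 2.** *Approximate extremals are close to the shooting family.*

Let $(x,u,p,\lambda)$ be as in Theorem 2.2, and put $y(t)=(t,x(t),p(t))$. We show that, if $r_0$ is small, then $a:=p(0)\in A$ and
$$\|y-y^a\|_0+e(a)\le Cr,\qquad|(u,\lambda)(t)-(u^a,\lambda^a)(t)|\le C(r+\rho(t))\ \text{ a.e.} \tag{4.2}$$

By compactness and Lemma 3.2, there is $\sigma_0\in(0,1)$ such that all points of $\mathcal B$ with $\sigma\le\sigma_0$ satisfy $\operatorname{dist}(y,Y)\le\epsilon_0$ and satisfy (3.3) with a common constant. This applies at almost every time with $\rho(t)\le\sigma_0$. The remaining times have measure at most $r/\sigma_0$. We take $r_0<\sigma_0$. (If $Y$ is empty, no quadruple then satisfies the hypotheses.)

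Since $|\dot y|\le C(1+\rho)$, we obtain $\operatorname{dist}(y(t),Y)\le\epsilon_0+Cr\le2\epsilon_0$ for all $t$. At times with $\rho>\sigma_0$, both $(u,\lambda)$ and $\mathbf k(y)$ are bounded by $C(1+\rho)\le C'\rho$. Hence, for a.e. $t$,
$$|(u,\lambda)-\mathbf k(y)|\le C\rho,\qquad\text{and consequently}\qquad|\dot y-X(y)|\le C\rho .$$
By Gronwall's inequality, the solution starting at $(0,x_0,p(0))$ stays within $Cr<\epsilon_0$ of $y$. It therefore remains in $Q$ on $[0,1]$, and (4.2) follows.

• **Step 3.** *Proof of Theorem 2.2.*

If $Z$ is empty, then $e$ has a positive lower bound on $A$. By (4.2), there is then nothing to prove for small $r_0$.

Otherwise, $(D3)$ and (4.2) give $\hat a\in Z$ with $|a-\hat a|\le Cr^\alpha$. By (4.1) and (4.2), the extremal $z^{\hat a}$, with multipliers $(p^{\hat a},\lambda^{\hat a})$, satisfies the required estimates. □

• **Step 4.** *Proof of Theorem 2.3.*

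Let $z_1,z_2\in\Phi(\bar w)$ belong to a fixed bounded set. Suppose that $(p_1,\lambda_1)$ satisfies $-\dot p_1=\bar H_x$ and (2.3) along $z_1$. Let $\eta_1=\bar H_u$, and suppose that $|p_1|\le C$ and $|\lambda_1|\le C(1+|\eta_1|)$.

Put $\Delta x=x_2-x_1$, $\Delta u=u_2-u_1$ and $d=\|\Delta x\|_0+\|\Delta u\|_2$. Since $\lambda_1\cdot\bar G(t,z_2)\le0=\lambda_1\cdot\bar G(t,z_1)$, we have
$$I(z_2,\bar w)-I(z_1,\bar w)\ge\int_0^1\big[\bar H(t,z_2,p_1,\lambda_1)-\bar H(t,z_1,p_1,\lambda_1)-p_1\cdot\Delta\dot x\big]dt .$$
The linear part of the right-hand side equals $\int_0^1\eta_1\cdot\Delta u\,dt-p_1(1)\cdot\Delta x(1)$. The remainder is at most $C\int_0^1(1+|\eta_1|)(|\Delta x|^2+|\Delta u|^2)\,dt$ in absolute value. As $\Delta x$ and $\Delta u$ are bounded, we get
$$I(z_2,\bar w)-I(z_1,\bar w)\ge-C\big(|p_1(1)|+\|\eta_1\|_2+d\big)d. \tag{4.3}$$
Applying this to $z^a$ and $z^b$ in both orders, and using (4.1), gives
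$$|V(a)-V(b)|\le C\big(e(a)+e(b)+|a-b|\big)|a-b|\qquad(a,b\in A). \tag{4.4}$$

We now follow the curve argument of Kurdyka [10]. Fix $c\in\mathbb R$. By $(D1)$, either $c+s\notin V(A)$ for all small $s>0$, or $c+s\in V(A)$ for all small $s>0$. In the second case, choose definably a minimizer $a(s)$ of $e$ on $\{V=c+s\}$, and put $\psi(s)=e(a(s))$.

By $(D2)$, the curve $a(\cdot)$ is $C^1$ near $0$, with bounded monotone coordinates. Hence $|a'|$ is integrable. From (4.4),
$$1\le2C\,\psi(s)\,|a'(s)| .$$
So $\psi>0$ and $1/\psi$ is integrable near $0$. By $(D2)$, $\psi(s)\sim bs^{\theta'}$ with $b>0$ and $\theta'<1$. The same reasoning applies to the levels $c-s$. Thus there are $s_c,C_c>0$ and $\theta_c\in[1/2,1)$ such that
$$|V(a)-c|^{\theta_c}\le C_c\,e(a)\qquad\text{whenever }|V(a)-c|<s_c. \tag{4.5}$$

By (4.5), every point of the compact set $V(Z)$ is isolated. Hence $V(Z)$ is finite. Put $\mathcal C=V(Z)$, or $\mathcal C=\{0\}$ if $Z$ is empty. On the compact part of $A$ where $|V-c|\ge s_c$ for all $c\in\mathcal C$, the function $e$ has a positive lower bound. With $\theta=\max_{c\in\mathcal C}\theta_c$, we conclude that
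$$\operatorname{dist}(V(a),\mathcal C)^\theta\le Ce(a)\qquad(a\in A). \tag{4.6}$$

Now let $(z,p,\lambda)$ be as in Theorem 2.3, and put $\eta=\bar H_u$. The cost is bounded on pairs lying in $\mathcal K$, so we may assume that $\|\eta\|_2\le r_0<1$. Here $\rho=|\eta|$ and $r\le\|\eta\|_2$. By Lemma 3.3(c), Step 2 applies. It gives $a\in A$ with
$$\|x-x^a\|_0+\|u-u^a\|_2+e(a)\le C\|\eta\|_2 .$$
Using (4.3) in both orders, we find $|I(z,\bar w)-V(a)|\le C\|\eta\|_2^2$. Together with (4.6) and $\theta\ge1/2$, this proves (2.5). □

• **Step 5.** *Proof of Theorem 2.1.*

(i) By Lemma 3.3(a)–(c), $z_w$ is an extremal whose multipliers are bounded by $M$. By $(H1)$, its residuals in the unperturbed system satisfy $\rho\le C\delta$ a.e. and $r\le C\delta$. Step 3 gives $\hat z=z^{\hat a}$, with $\hat a\in Z$, such that
$$\|x_w-\hat x\|_0+\|u_w-\hat u\|_\infty\le C\delta^\alpha.$$
The state equation gives the same bound for $\dot x_w-\dot{\hat x}$. This is (2.4).

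(ii) Let $I_*$ be the optimal value of $(P(\bar w))$. By Lemma 3.3(a) and (d), $I(z_w,w)\le I_*+C\delta$. By (2.4),
$$I_*\le I(\hat z,\bar w)\le I_*+C\delta^\alpha .$$
The number $I(\hat z,\bar w)$ belongs to the finite set $V(Z)$. It therefore equals $I_*$ if $\delta_0$ is small.

(iii) For small $R$ we have $S_R(\bar w)=\{\bar z\}$. By Lemma 3.4, for small $\delta$ the set $S_R(w)$ is nonempty. Its elements are local solutions lying in the enlarged set $\mathcal K$, and they tend to $\bar z$.

The extremals $\hat z$ given by (i) also tend to $\bar z$. Their costs belong to a finite set, so these costs equal $I(\bar z,\bar w)$ for small $\delta$. Since $\bar z$ is a strict local solution, $\hat z=\bar z$. □

*Proof of Corollary 2.1.* Only necessity needs proof. Apply Theorem 2.1(iii) to the family with data $\bar\varphi-w\cdot u$, $\bar f$, $\bar G$ and reference parameter $0$. Given $z\in\Phi_R(\bar w)$, take $w=\delta(u-\bar u)/|u-\bar u|$ where $u\neq\bar u$, and $w=0$ elsewhere. Comparing $z$ with $z_w\in S_R(w)$, we get
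$$I(z,\bar w)-\delta\|u-\bar u\|_1\ge I(z_w,\bar w)-\delta\|u_w-\bar u\|_1\ge I(\bar z,\bar w)-l\delta^{1+\alpha}.$$
Choose $\delta=(\|u-\bar u\|_1/2l)^{1/\alpha}$, after enlarging $l$ so that this number is always small enough. The result follows with $N=1+1/\alpha$. □

*Proof of Corollary 2.2.* After the constraint multipliers are divided by $h$, the discrete optimality conditions read
$$p_N=0,\qquad p_j=p_{j+1}+h\bar H_x,\qquad\bar H_u=0,\qquad\min(\lambda_j,-\bar G)=0,$$
with the functions evaluated at $(t_j,x_j,u_j,p_{j+1},\lambda_j)$. Inequality (3.6) and the discrete Gronwall lemma bound $p_j$ and $\lambda_j$ independently of $h$.

Interpolate $x_j,p_j$ linearly, and extend $u_j,\lambda_j$ as step functions. The resulting pair lies in the enlarged set $\mathcal K$, and $\rho\le Ch$. Theorem 2.2 now applies. □

*Proof of Corollary 2.3.* We use the summation argument of [2]. On $U$-valued controls, $\nabla J=\bar\varphi_u+\bar f_u^Tp$ is Lipschitz in $L^2$. Put $d_j=\|u_{j+1}-u_j\|_2$. For small $\tau$,
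$$J(u_j)-J(u_{j+1})\ge d_j^2/(2\tau).$$
The function $(u_j-u_{j+1})/\tau-\nabla J(u_j)$ is pointwise normal to $U$ at $u_{j+1}$. By $(H4)$, it equals $\bar G_u^T\lambda$ for a bounded measurable $\lambda$ satisfying (2.3). Hence (2.5) gives $\operatorname{dist}(J(u_{j+1}),\mathcal C)^\theta\le Cd_j$.

Thus $J(u_j)$ decreases to some $c\in\mathcal C$, and $\Delta_j=J(u_j)-c$ satisfies $\Delta_j^\theta\le Cd_{j-1}$ for large $j$. If some $\Delta_j$ vanishes, the sequence is eventually constant. Otherwise, concavity of $s^{1-\theta}$ gives $d_j^2\le Cd_{j-1}(\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta})$, and so
$$2d_j\le d_{j-1}+C(\Delta_j^{1-\theta}-\Delta_{j+1}^{1-\theta}).$$
Therefore $\sum d_j<\infty$. The iterates converge in $L^2$ to a fixed point $\hat u$, which is the control of an extremal. The states and adjoints converge uniformly.

By $(H3)$, for small $\tau$ the map $v\mapsto v-\tau\bar\varphi_u(t,x,v)$ is Lipschitz on $U$ with a constant $\ell<1$, uniformly in the relevant $(t,x)$. Hence $\|u_{j+1}-\hat u\|_\infty\le\ell\|u_j-\hat u\|_\infty+o(1)$, which proves convergence in $L^\infty$. □

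## 5. The proof of Theorem 2.4

Two bounds on one control can act as an exact penalty. We use this to force the optimal state to solve a differential equation with an irregular singular point. The resulting flat, oscillating function then becomes the cost along a degenerate direction.

• **Step 1.** *The problem.*

Write $s=1-t$, $\tau=t/(1-t)$ and $\mu=1+i$. Define
$$\mathcal D\zeta=s^2\dot\zeta+(\mu-4s)\zeta,\qquad\zeta_*(t)=\mu^3s^{-4}e^{-\mu\tau}.$$
The function $\zeta_*$ is $C^\infty$ on $[0,1]$ and vanishes to infinite order at $t=1$. It satisfies $\mathcal D\zeta_*=0$, $\zeta_*(0)=-2+2i$ and $\dot\zeta_*(0)=-4+8i$. Put
$$\vartheta(t)=\frac1{s^2\zeta_*(t)}\int_t^1\overline{\zeta_*^{(4)}}\,\zeta_*\,dt' ,$$
where the overline denotes complex conjugation. Since $|\zeta_*|$ decreases near $1$ and $\zeta_*^{(4)}$ is flat there, $\vartheta$ is bounded. Fix an integer $K\ge2\|\vartheta\|_\infty+\|\ddot\zeta_*\|_\infty$.

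We use the controls $v=-u\in\mathbb R^7$, so that the constraints in (1.4) read $v_j\ge0$ and $v_j\ge g_j$. The nine states are the real and imaginary parts of $\zeta$ and $\dot\zeta$, together with $y,q_4,q_5,\xi_4,\xi_5$. The initial values of $\zeta$ and $\dot\zeta$ are those of $\zeta_*$, and the other states start at zero. The dynamics are
$$\ddot\zeta=(K-v_1)+i(K-v_2),\qquad\dot y=v_3,\qquad\dot q_j=v_j,\quad\dot\xi_j=q_j\operatorname{Im}\zeta\quad(j=4,5).$$
The constraint functions are
$$g_1=g_2=g_3=-1,\qquad g_4=y-s,\qquad g_5=\kappa y-s,\qquad g_6+ig_7=\mathcal D\zeta .$$
The integrand is
$$\begin{aligned}\varphi={}&(K-v_1)^2+(K-v_2)^2+v_3^2-2yv_3-wv_3\\&+\sum_{j=4,5}\big[v_j(v_j-g_j)+2\xi_jq_j\operatorname{Im}\zeta\big]+\sum_{j=6,7}\big[v_j^2+K(2v_j-g_j)\big].\end{aligned}$$
This problem has the form stated in the theorem, and it satisfies $(H1)$–$(H3)$. Its feasible set does not depend on $w$.

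• **Step 2.** *A lower bound for the cost.*

Take a feasible pair and put $\chi=\zeta-\zeta_*$. Then $\chi(0)=\dot\chi(0)=0$ and $\mathcal D\zeta=s^2\zeta_*\,\frac{d}{dt}(\chi/\zeta_*)$. Integration by parts gives
$$\int_0^1\overline{\ddot\zeta_*}\,\ddot\chi\,dt=\int_0^1\overline{\zeta_*^{(4)}}\,\chi\,dt=\int_0^1\vartheta\,\mathcal D\zeta\,dt .$$
In the second equality, the boundary term is $s^2\vartheta\chi$ up to sign, and it vanishes at both endpoints.

For $j=6,7$ we have $2v_j-g_j\ge|g_j|$. Moreover,
$$\int_0^1(v_3^2-2yv_3)\,dt=\int_0^1(v_3-y(1))^2dt.$$
With $I_*=\|\ddot\zeta_*\|_2^2$, the choice of $K$ yields
$$\begin{aligned}I(z,0)-I_*\ge{}&\|\ddot\chi\|_2^2+\|v_3-y(1)\|_2^2+\|v_6\|_2^2+\|v_7\|_2^2\\&+\sum_{j=4,5}\Big[\int_0^1v_j(v_j-g_j)\,dt+\xi_j(1)^2\Big].\end{aligned} \tag{5.1}$$
All terms on the right are nonnegative.

• **Step 3.** *A curve of nearly optimal pairs.*

For $b\ge0$, let $z^b$ be the feasible pair given by
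$$\zeta=\zeta_*,\qquad v_3=b,\qquad v_j=\max(g_j,0)\ \ (j=4,5),\qquad v_6=v_7=0 .$$
Then $\|z^b-z^0\|\to0$ as $b\to0$. For $b>0$ we have $g_4=(1+b)t-1=sb(\tau-1/b)$, and hence
$$q_4=\frac{s^2b^2}{2(1+b)}\,\max(\tau-1/b,0)^2 .$$
Since $d\tau=s^{-2}dt$,
$$\xi_4(1)=\frac{b^2}{2(1+b)}\operatorname{Im}\Big(\mu^3\int_{1/b}^\infty(\tau-1/b)^2e^{-\mu\tau}d\tau\Big)=-F(b),$$
where
$$F(b)=\frac{b^2}{1+b}\,e^{-1/b}\sin\frac1b,\qquad F(0)=0 .$$
Likewise, $\xi_5(1)=-F(\kappa b)$. Thus, for constant $w$,
$$I(z^b,w)=I_*+\Psi(b)-wb,\qquad\Psi(b)=F(b)^2+F(\kappa b)^2. \tag{5.2}$$

By (5.1), a feasible pair with $I(z,0)=I_*$ must be some $z^b$ with $\Psi(b)=0$. If $\kappa$ is irrational, then $\sin(1/b)$ and $\sin(1/(\kappa b))$ have no common zero. Therefore $S(0)=\{\bar z\}$ with $\bar z=z^0$, and Lemma 3.4 gives the qualitative assertions in (i). Along $\bar z$, both bounds on $v_6$ and both bounds on $v_7$ are active at all times, so $(H4)$ fails.

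• **Step 4.** *The rates.*

Let $w>0$ be constant and let $z_w\in S_R(w)$. For small $b$ we have $z^b\in\Phi_R(w)$. By (5.1) and (5.2),
$$I_*-w\,y_w(1)\le I(z_w,w)\le I_*+\Psi(b)-wb.$$
Since $y=0$ along $\bar z$, it follows that
$$\|x_w-\bar x\|_0\ge b-\Psi(b)/w. \tag{5.3}$$
We have $\Psi(b)\le2b^4e^{-2/b}$. For $b=1/\ln(1/w)$ and small $w$, the right-hand side of (5.3) is at least $b/2$. This proves (i).

For (ii), put $b_j=1/(\pi j)$, and choose $w_j\downarrow0$ with $\omega(w_j)\le b_j/(2j)$. Since $F(b_j)=0$, we have $\Psi(b_j)\le\sin^2(\pi j/\kappa)$. For each $N$, the set
$$\bigcup_{j\ge N}\big\{\kappa\in(0,1):\ \sin^2(\pi j/\kappa)<w_jb_j/2\big\}$$
is open and contains every rational number in $(0,1)$. By Baire's theorem, some irrational $\kappa$ belongs to all of these sets.

For this $\kappa$, there are infinitely many $j$ with $\Psi(b_j)<w_jb_j/2$. Along this subsequence, (5.3) gives
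$$\|x-\bar x\|_0\ge b_j/2\ge j\,\omega(w_j)\qquad\text{for all }(x,u)\in S_R(w_j)$$
once $j$ is large. This proves (ii). □
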